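\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bpr}{B_p^{\rm pr}}
\newcommand{\Rad}{\mathcal{R}_N}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The exact price of confidence in learning bounded subsets of $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a class and a target are bounded by $M$ in $L_p$, the sample size needed for accuracy $\eps$ and confidence $1-\delta$ contains a term of order $(M^2/\eps)^{p/(p-2)}\log(1/\delta)$. We identify the best constant in that term, for arbitrary classes and every $2<p<\infty$. For unrestricted procedures it is an explicit number between $2$ and $4$. For proper procedures in convex classes it is strictly larger, and equals $4^{p/(p-2)}$ when $p\le 6$. Thus, leaving the class pays even if the class is convex.
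\end{abstract}

\section{Introduction}
Let $F$ be a class of functions on a probability space $(\Omega,\mu)$, let $X$ have law $\mu$, and let $Y$ be a real random variable. The \emph{risk} of a function $f$ is $R(f)=\E(f(X)-Y)^2$, and we assume that it has a minimizer $f^*$ in $F$. The learner knows $F$, observes independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, and has to compete with $f^*$.

\begin{Definition}
A procedure assigns a function $\hat f$ to each sample. It is \emph{proper} if $\hat f$ always belongs to $F$, and \emph{unrestricted} if that is not required. Given an accuracy $\eps$, the procedure \emph{fails} when $R(\hat f)>R(f^*)+\eps$.
\end{Definition}

Fix $2<p\le\infty$ and $0<\eps\le M^2$. We call the triplet $(F,X,Y)$ \emph{bounded} if $\|Y\|_{L_p}\le M$ and $\|f\|_{L_p}\le M$ for every $f\in F$. Throughout,
$$
s=\frac{p}{p-2},\qquad \nu=\frac1{p-1},\qquad \tau=\left(\frac{\eps}{M^2}\right)^{s},
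$$
with $s=1$ and $\nu=0$ when $p=\infty$. We disregard the measurability of suprema, and probabilities of failure are outer probabilities if necessary.

Let $F_{f^*,r}$ consist of the functions $t(f-f^*)$, for $f\in F$ and $0\le t\le1$, whose $L_2$ norm is at most $r$. With $(\sigma_i)$ denoting independent random signs, the size of $F$ enters through the condition
\begin{equation}\label{eq:complexity}
\E\sup_{v\in F_{f^*,\sqrt\eps}}\left|\frac1N\sum_{i=1}^N\sigma_iv(X_i)\right|\le\theta\sqrt{\eps\tau}.
\end{equation}
Our point of departure is a theorem of Mendelson.

\begin{framed}
\begin{Theorem}\label{thm:known}\cite{MenLp}
There are absolute constants $c,c'$ for which the following holds. Let $p>4$ and let $(F,X,Y)$ be bounded. If $F$ is convex, there is a proper procedure that attains accuracy $c\eps$ with probability at least $1-\delta$ once
$$
N\ge c'\left(N_1+\tau^{-1}\log(2/\delta)\right).
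$$
Here $N_1$ is the sample size needed for \eqref{eq:complexity}, with an absolute constant $\theta$, and for a similar bound on a multiplier process. For a general class the same is true for an unrestricted procedure, with $N_1$ maximized over the subsets of $(F+F)/2$ that contain $f^*$.
\end{Theorem}
\end{framed}

The second term does not involve the class, and it dominates when $\delta$ is small. It is therefore a universal price of confidence, and one may ask for its value.

\begin{Question}\label{qu}
What is the smallest $B$ for which $B\tau^{-1}\log(1/\delta)$ sample points, plus a complexity term that does not depend on $\delta$, suffice for accuracy $\eps$? Is the answer the same in the two halves of Theorem \ref{thm:known}?
\end{Question}

\subsection{The difficulty of identifying the constant}
The factor $\tau^{-1}$ is explained in \cite{MenLp} by a function supported on a set of measure $\tau$. The sample misses that set with probability $(1-\tau)^N$, which suggests that $B=1$. That guess is wrong: in the hardest problems the missing labels are hidden in a region that the sample does visit.

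Upper bounds present another obstacle. The median-of-means tournaments of \cite{LM,MenACM,MenLp} lose constant factors when they split the sample and take majority votes. The chaining procedure of \cite{BM} improves the complexity term, given a norm equivalence and a distance oracle, but also leaves the constants unspecified.

Sharp constants are known for estimating a single mean \cite{Cat,LV,PZ}, and for prediction with expert advice (see \cite{Vovk} and the account in \cite{Aud09}). For a finite class and $|Y|\le M$, the latter leads to an expected excess risk of at most $2M^2\log|F|/(N+1)$, and \cite{Aud09} also contains bounds in expectation under moment assumptions. However, such procedures can have poor confidence \cite{Aud07}. That is remedied in \cite{HZC}, whose general theorem yields the accuracy $M^2(16\log|F|+64\log(1/\delta))/N$ when $p=\infty$. Distribution-dependent error exponents in classification are studied in \cite{HF}. None of these results answers Question \ref{qu}.

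\subsection{The main results}
The first of our two constants is
$$
B_p=\sup_{0<t\le 1/2}B_p(t),\qquad B_p(t)=(1-t)\left(t^\nu+(1-t)^\nu\right)^{2/(1-\nu)}.
$$
One has $2<B_p<4$ for finite $p$, and $B_\infty=4$.

The second is the best constant in an inequality for one random variable. For $p<\infty$, call nonnegative numbers $(\lambda,\kappa_1,\kappa_2,\kappa_3)$ \emph{admissible} if, for every $y\in\R$ and every random variable $U$ with finitely many values,
\begin{equation}\label{eq:adm}
W=1+\lambda\left[(U-y)^2-(\E U-y)^2\right]+\kappa_1|y|^p+\kappa_2|U|^p+\kappa_3\E|U|^p
\end{equation}
is positive and satisfies $\E\log W\ge0$. We always write $\kappa=\kappa_1+\kappa_2+\kappa_3$, and set
$$
1/\Bpr=\sup\left\{\lambda-\kappa:\ (\lambda,\kappa_1,\kappa_2,\kappa_3)\text{ is admissible}\right\}.
$$

\begin{framed}
\begin{Theorem}\label{thm:main}
Let $2<p<\infty$ and $B>B_p$. There are $\theta,C>0$ that depend only on $p$ and $B$, and an unrestricted procedure that receives $F,p,M,\eps,B$ and the sample, for which the following holds. If $(F,X,Y)$ is bounded and $N$ satisfies \eqref{eq:complexity}, then
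$$
\Pr\left(R(\hat f)>R(f^*)+\eps\right)\le C\exp(-N\tau/B).
$$
If $F$ is convex and $B>\Bpr$, the same is true for a proper procedure.
\end{Theorem}
\end{framed}

Hence, given \eqref{eq:complexity}, it suffices that $N\ge B\tau^{-1}\log(C/\delta)$. There is no need for the multiplier condition, for the supremum over subsets of $(F+F)/2$, or for $p>4$. Neither constant can be improved:

\begin{Theorem}\label{thm:lower}
\begin{description}
\item{$(1)$} Let $2<p\le\infty$ and $1\le B<B_p$. There is $\tau_0>0$, independent of $B$ if $p<\infty$, such that for every $\tau\le\tau_0$ there is a class $F$ of $K<\infty$ functions with the following property. For every $N$, every procedure fails with probability at least $K^{-1}(1-\tau/B)^N$ on some bounded triplet $(F,X,Y)$. The same holds for the convex hull of $F$.
\item{$(2)$} Let $2<p<\infty$ and $0<B<\Bpr$. For every sufficiently small $\tau$ there is a finite-dimensional convex class $F$ such that, for all large $N$, every proper procedure fails with probability at least $\exp(-N\tau/B)$ on some bounded triplet $(F,X,Y)$.
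\end{description}
\end{Theorem}

A class of dimension $d$ satisfies \eqref{eq:complexity} as soon as $N\ge d/(\theta^2\tau)$, so these examples are covered by Theorem \ref{thm:main}. The answers to Question \ref{qu} are therefore $B_p$ and $\Bpr$, and they are always different:

\begin{Theorem}\label{thm:value}
For $2<p<\infty$ one has $4^s\le\Bpr\le8^s$. Moreover, $\Bpr=4^s$ when $p\le6$, and $\Bpr\to8$ as $p\to\infty$.
\end{Theorem}

For example, $B_4=(11+5\sqrt5)/8\approx2.77$, whereas $B_4^{\rm pr}=16$.

For finite classes the upper bound holds with $B=B_p$ and without unspecified constants.

\begin{Theorem}\label{thm:finite}
Let $2<p\le\infty$ and let $F$ be finite. There is a procedure such that, whenever $F\subset L_2(\mu)$ and $\|Y\|_{L_p}\le M$, for every $N\ge1$,
$$
\Pr\left(R(\hat f)>R(f^*)+\eps\right)\le|F|\left(1-\tau/B_p\right)^N.
$$
\end{Theorem}

For $p<\infty$ and each fixed $\tau\le\tau_0$, the worst-case error exponent of finite classes is thus exactly $-\log(1-\tau/B_p)$. For $p=\infty$ one obtains the accuracy $4M^2\log(|F|/\delta)/N$, and the constant $4$ is optimal.

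\section{The procedure}\label{sec:procedure}
From here on we divide $F$ and $Y$ by $(M^p/\eps)^{1/(p-2)}$. This preserves $\tau$ and \eqref{eq:complexity}, and gives
$$
M^p=\eps=\tau.
$$
The case $p=\infty$ appears only in Lemma \ref{lem:mix} and in the proofs of Theorems \ref{thm:finite} and \ref{thm:lower}(1); there we take $M=1$ and $\eps=\tau$.

The procedure is built from a rule that converts a distribution of predictions into one prediction. For $T\ge3$, let $\mathcal P$ be the set of probability measures on $[-T,T]$, which is compact in the weak topology. A map $g:\mathcal P\to[-T,T]$ is \emph{regular} if $g(\delta_u)=u$ for all $u$ near $0$, and
$$
g(\pi)=\Phi\left(\int\phi_1d\pi,\dots,\int\phi_kd\pi\right)
$$
for some $k$ and Lipschitz functions $\Phi,\phi_1,\dots,\phi_k$. The mean of $\pi$ is an example.

\begin{Definition}
A regular map $g$ satisfies $(\clubsuit)$ with parameters $\lambda,\kappa_1,\kappa_2,\kappa_3\ge0$ if the function
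$$
S(\pi,u,y)=1+\lambda\left[(u-y)^2-(g(\pi)-y)^2\right]+\kappa_1|y|^p+\kappa_2|u|^p+\kappa_3\int|v|^pd\pi(v)
$$
has a positive infimum on $\mathcal P\times[-T,T]^2$, and
$$
(\clubsuit)\qquad\int\log S(\pi,u,y)\,d\pi(u)\ge0\quad\text{for every }\pi\in\mathcal P\text{ and }|y|\le T.
$$
\end{Definition}

One may think of $S$ as the payoff of a bet against the claim that $g$ predicts worse than $u$. Bets of this form, with a multiplier for each moment constraint, are familiar from tests for a heavy-tailed mean \cite{AJG}. The next result is proved in Section \ref{sec:single}.

\begin{Theorem}\label{thm:rule}
If $B>B_p$, there are parameters with $\lambda-\kappa>1/B$ such that, for every $T\ge3$, some regular map $g$ satisfies $(\clubsuit)$. If $B>\Bpr$, one may take $g(\pi)=\int u\,d\pi$.
\end{Theorem}

Fix such parameters. Then choose $0<\gamma\le1/16$ and $T\ge3$ for which
\begin{equation}\label{eq:tuning}
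\lambda-\kappa\ge1/B+(2+16\lambda)\gamma,\qquad T^{2-p}\le\gamma,
\end{equation}
and fix the corresponding $g$. All these choices depend only on $p$ and $B$. Set $r_0=c_0T\sqrt\tau$, where $c_0\ge10$ is an absolute constant specified in Section \ref{sec:uniform}.

A tilde denotes truncation to $[-T,T]$. Put $H=\{\tilde f:f\in F\}$ and $h^*=\tilde f^*$. Let $P_N$ denote the empirical mean, and set
$$
\tilde R(h)=\E(h-\tilde Y)^2,\qquad R_N(h)=P_N(h-\tilde Y)^2,\qquad\|h\|_N^2=P_Nh^2.
$$
If $\Pi$ is a finitely supported probability measure on $H$, let $\Pi_x\in\mathcal P$ be the law of $h(x)$ when $h$ is drawn from $\Pi$.

\begin{framed}
\begin{description}
\item{$(1)$} Let $\hat H$ be the set of all $h\in H$ for which
$$
R_N(h)\le R_N(h')+\tfrac1{25}\max\{r_0,\|h-h'\|_N\}^2\quad\text{for every }h'\in H.
$$
If it is empty, return any member of $F$. Otherwise, let $\Delta$ be its diameter in $\|\cdot\|_N$.
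\item{$(2)$} If $\Delta>r_0$, select $h,h'\in\hat H$ with $\|h-h'\|_N^2\ge\Delta^2/2$ and set $\hat g=(h+h')/2$.
\item{$(3)$} If $\Delta\le r_0$, select a finitely supported $\Pi$ on $\hat H$ for which
\begin{equation}\label{eq:equilibrium}
P_N\log S(\Pi_X,h(X),\tilde Y)\ge-\gamma\tau\quad\text{for every }h\in\hat H,
\end{equation}
and set $\hat g(x)=g(\Pi_x)$.
\item{$(4)$} In the unrestricted case return $\hat f=\hat g$. In the proper case $\hat g$ is a convex combination $\sum_j\alpha_j\tilde f_j$; return $\hat f=\sum_j\alpha_jf_j$.
\end{description}
\end{framed}

The first two steps are a crude localization, and borrow the tournament and the use of midpoints from \cite{LM,MenACM}. The constant is determined by the third. Its feasibility is a fixed point argument of the kind used in defensive forecasting \cite{CKZV}.

\begin{Lemma}
If $\hat H$ is nonempty, there is a measure $\Pi$ that satisfies \eqref{eq:equilibrium}.
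\end{Lemma}
\begin{proof}
The function $\log S$ is uniformly Lipschitz in $u$, and the restriction of $\hat H$ to the sample is totally bounded. It therefore suffices, given $h_1,\dots,h_n\in\hat H$, to find weights $\Pi=(w_j)_{j\le n}$ on these functions for which all the numbers $a_j=P_N\log S(\Pi_X,h_j(X),\tilde Y)$ are nonnegative.

The $a_j$ are continuous in $\Pi$, and $\sum_jw_ja_j\ge0$ by $(\clubsuit)$. Put $a_j^-=\max\{-a_j,0\}$ and $A=\sum_ja_j^-$. By Brouwer's theorem, the map $w_j\mapsto(w_j+a_j^-)/(1+A)$ has a fixed point. There $Aw_j=a_j^-$, and hence $0\le A\sum_jw_ja_j=-\sum_j(a_j^-)^2$.
\end{proof}

\subsection{Properties of the sample}
Let $H_r=\{h\in H:\|h-h^*\|_{L_2}\le r\}$ and $\ell_\Pi=\log S(\Pi_X,h^*(X),\tilde Y)$.

\begin{Definition}
The sample satisfies $(\diamondsuit)$ if, for every $r\ge r_0$ and $h,h'\in H_r$, both
$$
\left|\|h-h'\|_N^2-\|h-h'\|_{L_2}^2\right|\quad\text{and}\quad\left|R_N(h)-R_N(h')-\tilde R(h)+\tilde R(h')\right|
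$$
are at most $r^2/100$. It satisfies $(\heartsuit)$ if, for every finitely supported $\Pi$ on $H_{2r_0}$,
$$
P_N\ell_\Pi\le\log\E\exp(\ell_\Pi)+(1/B+\gamma)\tau.
$$
\end{Definition}

\begin{Theorem}\label{thm:reduction}
If the sample satisfies $(\diamondsuit)$ and $(\heartsuit)$, the procedure does not fail.
\end{Theorem}
\begin{proof}
We first account for the truncation. Let $p'$ be the index conjugate to $p$. If $\E|Z|^p\le\tau$, then $\|Z-\tilde Z\|_{L_{p'}}\le T^{2-p}\tau^{1/p'}$. Hence, for a convex combination $f=\sum_j\alpha_jf_j$ of members of $F$ and $h=\sum_j\alpha_j\tilde f_j$,
$$
|R(f)-\tilde R(h)|\le\|f-h-Y+\tilde Y\|_{L_{p'}}\|f+h-Y-\tilde Y\|_{L_p}\le8\gamma\tau.
$$
In particular, $\tilde R(h^*)\le\tilde R(h)+\tau$ for every $h\in H$. Also, since $|\hat g|\le T$,
$$
R(\hat g)-\tilde R(\hat g)\le4\E Y^2\mathbf 1_{\{|Y|>T\}}\le4\gamma\tau.
$$
In both cases of step (4) it is therefore enough to prove that
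\begin{equation}\label{eq:goal}
\tilde R(\hat g)-\tilde R(h^*)\le(1-16\gamma)\tau.
\end{equation}

For $h\in H$ put $r_h=\max\{r_0,\|h-h^*\|_{L_2}\}$. By $(\diamondsuit)$,
$$
\max\{r_0,\|h-h^*\|_N\}^2\ge0.99r_h^2,\qquad R_N(h^*)-R_N(h)\le\tau+r_h^2/100\le r_h^2/50.
$$
It follows that $h^*\in\hat H$, and then that $\hat H\subset H_r$ for $r^2=2\max\{r_0,\Delta\}^2$.

Suppose that $\Delta>r_0$. By $(\diamondsuit)$, every member of $\hat H$ has $\tilde R$ at most $\tilde R(h^*)+0.06\Delta^2$, and the selected pair satisfies $\|h-h'\|_{L_2}^2\ge0.48\Delta^2$. Thus
$$
\tilde R(\hat g)=\tfrac12\tilde R(h)+\tfrac12\tilde R(h')-\tfrac14\|h-h'\|_{L_2}^2\le\tilde R(h^*).
$$

Suppose that $\Delta\le r_0$, so that $\Pi$ is supported in $H_{2r_0}$. Since $\log x\le x-1$ and all the $p$-th moments are at most $\tau$,
$$
\log\E\exp(\ell_\Pi)\le-\lambda\big(\tilde R(\hat g)-\tilde R(h^*)\big)+\kappa\tau.
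$$
Combining this with $(\heartsuit)$ and with \eqref{eq:equilibrium} for $h=h^*$ gives $\lambda(\tilde R(\hat g)-\tilde R(h^*))\le(\kappa+1/B+2\gamma)\tau$. Now \eqref{eq:goal} follows from \eqref{eq:tuning}.
\end{proof}

\section{Towards $(\clubsuit)$: Inequalities for a single random variable}\label{sec:single}
\subsection{The origin of $B_p$}
Let a random variable $y$ take the values $y_1,y_2$ with probabilities $1-t,t$, where $0<t<1$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
(y_1-y_2)^2\le w(t)\|y\|_{L_p}^2,\qquad w(t)=\left(t^{-\nu}+(1-t)^{-\nu}\right)^{2/(1+\nu)},
\end{equation}
with equality if $(y_1,y_2)$ is proportional to $((1-t)^{-\nu},-t^{-\nu})$. The function $w$ is symmetric about $1/2$ and nonincreasing on $(0,1/2]$. Since $s=(1+\nu)/(1-\nu)$,
\begin{equation}\label{eq:identity}
\big(t(1-t)w(t)\big)^s=tB_p(t).
\end{equation}
Define
$$
S_0(g,u,y)=1+\frac{s\left[(u-y)^2-(g-y)^2\right]+(s-1)|y|^p}{B_p},\qquad g,u\in\R,\ y\in\mathcal Y.
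$$
Here $\mathcal Y=\R$ if $p<\infty$. If $p=\infty$, then $\mathcal Y=[-1,1]$ and the term containing $|y|^p$ is omitted. We interpret $1/S_0$ as $+\infty$ when $S_0\le0$.

\begin{Lemma}\label{lem:mix}
For every compactly supported probability measure $\pi$ on $\R$ there is $g\in\R$ such that
$$
\int\frac{d\pi(u)}{S_0(g,u,y)}\le1\quad\text{for every }y\in\mathcal Y.
$$
\end{Lemma}
\begin{proof}
\emph{Step 1: a $2\times2$ table.} Let $(i,j)$ have a law $P$ on $\{1,2\}^2$, and fix $u_1,u_2\in\R$ and $y_1,y_2\in\mathcal Y$. The squared singular values of $A=(\sqrt{P_{ij}})$ sum to $1$; denote them by $t_0\le1-t_0$. We claim that
\begin{equation}\label{eq:table}
\E_PS_0(g,u_i,y_j)\ge1-t_0\quad\text{for }g=\E_Py_j.
\end{equation}
Let $x=P(j=2\,|\,i)$ and $t=\E x$. The matrix $A^{\top}A$ has diagonal entries $1-t,t$ and off-diagonal entries $\E\sqrt{x(1-x)}$. Hence $t_0\le\min\{t,1-t\}$, and its determinant satisfies
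$$
t_0(1-t_0)\ge t(1-t)-\E x(1-x)={\rm Var}(x).
$$
Put $V={\rm Var}(\E(y_j\,|\,i))=(y_1-y_2)^2{\rm Var}(x)$, and note that $\E[(u_i-y_j)^2-(g-y_j)^2]\ge-V$. If $V=0$, \eqref{eq:table} is clear. Otherwise $t_0>0$, and \eqref{eq:holder} gives $V\le t_0(1-t_0)w(t_0)\|y_j\|_{L_p}^2$. By Young's inequality with exponents $s$ and $p/2$, and by \eqref{eq:identity},
$$
sV\le B_pt_0+(s-1)\E|y_j|^p.
$$
When $p=\infty$ one has $V\le4t_0$ directly. This proves \eqref{eq:table}.

\emph{Step 2: duality.} Let $\varphi_n(x)=\max_{0\le z\le n}(2\sqrt z-zx)$. These functions are finite, convex and nonincreasing. As $n\to\infty$ they increase to $1/x$ for $x>0$ and to $+\infty$ for $x\le0$. We claim that for $y_1,y_2\in\mathcal Y\cap[-n,n]$ and probability vectors $a,q$ on $\{1,2\}$,
\begin{equation}\label{eq:two}
\min_{|g|\le n}\sum_{i,j}a_iq_j\varphi_n(S_0(g,u_i,y_j))\le1.
\end{equation}
The expression $\sum a_iq_j(2\sqrt{z_{ij}}-z_{ij}S_0(g,u_i,y_j))$ is convex in $g$ and concave in $z\in[0,n]^4$. By the minimax theorem we may choose $g$ after $z$. Write $a_iq_jz_{ij}=mP_{ij}$, with $m\ge0$ and a probability measure $P$, and take $g=\E_Py_j$. Since $\sum\sqrt{a_iq_jP_{ij}}\le\sqrt{1-t_0}$, \eqref{eq:table} shows that the expression is at most
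$$
2\sqrt{m(1-t_0)}-m(1-t_0)\le1.
$$

\emph{Step 3: two points suffice.} Consider a family of continuous convex functions on $[-n,n]$, and assume that every convex combination of two of them has minimum at most $1$. By the minimax theorem, the compact intervals on which they are at most $1$ intersect in pairs. Therefore all those intervals have a common point.

By \eqref{eq:two}, this applies to the functions $\sum_jq_j\varphi_n(S_0(\cdot,u,y_j))$, indexed by $u\in\R$. After integrating the conclusion with respect to $\pi$, we see that it also applies to the functions $\int\varphi_n(S_0(\cdot,u,y))d\pi(u)$, indexed by $y\in\mathcal Y\cap[-n,n]$. Thus the sets
$$
\left\{g\in\R:\int\varphi_n(S_0(g,u,y))d\pi(u)\le1\text{ for every }y\in\mathcal Y\cap[-n,n]\right\}
$$
are nonempty. They are closed, decreasing in $n$, and bounded (take $y=0$). By monotone convergence, a point in their intersection has the required property.
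\end{proof}

The lemma already yields Theorem \ref{thm:finite}, through a variant of Vovk's aggregating algorithm \cite{Vovk} followed by averaging. As in \cite{Aud09,HZC}, the weights depend on the learner's own predictions.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Start with weights $w_0(f)=1$, $f\in F$. Given $w_{i-1}$, let $g_i(x)$ be the smallest number provided by Lemma \ref{lem:mix} for the law of $f(x)$ under the normalized weights. Set
$$
w_i(f)=\frac{w_{i-1}(f)}{S_0(g_i(X_i),f(X_i),Y_i)},\qquad\hat f=\frac1N\sum_{i=1}^Ng_i.
$$
The weights remain positive and their sum never increases. Hence the positive variables $Z_i=S_0(g_i(X_i),f^*(X_i),Y_i)$ satisfy $\prod_iZ_i\ge1/|F|$. Also, $g_i\in L_2(\mu)$, because $S_0(g_i(x),f^*(x),0)>0$. The conditional mean $m_i$ of $Z_i$ given the past satisfies
$$
0<m_i\le1-\frac{s(R(g_i)-R(f^*))-(s-1)\tau}{B_p}.
$$
If the procedure fails, then by the convexity of $R$ the average of the $m_i$ is at most $1-\tau/B_p$, and so is their geometric mean. In that case $\prod_i(Z_i/m_i)\ge|F|^{-1}(1-\tau/B_p)^{-N}$. This product has mean $1$, and Markov's inequality completes the proof.
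\end{proof}

\subsection{Regular rules}
\begin{proof}[Proof of Theorem \ref{thm:rule}]
\emph{The unrestricted case.} For $0<\alpha\le1/2$ put $S_\alpha=\alpha+(1-\alpha)S_0+\alpha|y|^p$. This corresponds to $\lambda=(1-\alpha)s/B_p\ge1/8$, $\kappa_2=\kappa_3=0$ and $\lambda-\kappa=(1-\alpha)/B_p-\alpha$. Fix $\alpha$ so that $\lambda-\kappa>1/B$.

Let $J_0$ be the set of $g$ for which $S_0(g,\cdot,\cdot)\ge0$ on $[-T,T]^2$, and let $J$ be the set for which $S_\alpha(g,\cdot,\cdot)\ge\alpha/2$ there. Both are compact symmetric intervals, and $J_0$ lies in the interior of $J$. Taking $u=y=0$ shows that $J\subset[-3,3]$. For $g\in J$ set
$$
L(g,\pi,y)=\int\log S_\alpha(g,u,y)d\pi(u),\qquad\Lambda(g,\pi)=\min_{|y|\le T}L(g,\pi,y).
$$
These functions are continuous, and concave in $g$. We need a regular map $g:\mathcal P\to J$ with $\Lambda(g(\pi),\pi)\ge0$.

First, we show that every $\pi\ne\delta_0$ admits $g\in J$ with $\Lambda(g,\pi)>0$. If $\pi$ has full support, the number $g$ from Lemma \ref{lem:mix} belongs to $J_0$; in particular, $0\in J_0$. By concavity and Jensen's inequality,
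$$
\int\log(\alpha+(1-\alpha)S_0)d\pi\ge(1-\alpha)\int\log S_0\,d\pi\ge0\quad\text{for all }|y|\le T.
$$
By approximation and compactness, every $\pi\in\mathcal P$ admits $g\in J_0$ for which the left-hand side is nonnegative for all $|y|\le T$. Then $L(g,\pi,y)\ge0$, strictly if $y\ne0$. If $g=0$ and $\pi\ne\delta_0$, the inequality is strict at $y=0$ as well. If $g\ne0$, move $g$ slightly towards $0$. That strictly increases $L$ for $|y|\le|g|/2$, and keeps it positive for $|y|\ge|g|/2$.

Next, we treat a neighbourhood of $\delta_0$. Choose $b>0$ with $[-b,b]\subset J$ and $16\lambda b^2\le1$. Let $\phi$ be the truncation to $[-b,b]$ and set $g_0(\pi)=\int\phi\,d\pi$. For $|y|\le b$ one has
$$
S_\alpha(g_0,u,y)\ge1+\lambda D,\qquad D=(\phi(u)-y)^2-(g_0-y)^2.
$$
Here $|\lambda D|\le1/4$, $\int D\,d\pi={\rm Var}_\pi\phi$ and $\int D^2d\pi\le16b^2{\rm Var}_\pi\phi$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, it follows that $L(g_0(\pi),\pi,y)\ge0$. For $|y|\ge b$ one has $L(0,\delta_0,y)\ge\log(1+\alpha b^p)>0$. By continuity, there is $a>0$ such that $\Lambda(g_0(\pi),\pi)\ge0$ whenever $\int u^2d\pi\le2a$.

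Finally, consider the compact set $\{\pi:\int u^2d\pi\ge a\}$. The first step, a partition of unity and the concavity of $\Lambda$ give a continuous map $g_1$ from that set into $J$ with $\Lambda(g_1(\pi),\pi)>0$. This property survives small uniform perturbations. By the Stone--Weierstrass theorem we may therefore take $g_1$ to be a polynomial in finitely many moments of $\pi$, truncated to $J$. The map
$$
g=\chi g_1+(1-\chi)g_0,\qquad\chi(\pi)=\min\left\{1,\left(a^{-1}\int u^2d\pi-1\right)_+\right\},
$$
is regular, and $\Lambda(g(\pi),\pi)\ge0$ by concavity.

\emph{The proper case.} Take admissible parameters with $\lambda-\kappa>1/B$, and let $g$ be the mean. Approximating $\pi$ by finitely supported measures with an atom at $u$ shows that $S(\pi,u,y)\ge0$ everywhere. Multiply the parameters by $1-\alpha$, with $\alpha>0$ small enough to preserve $\lambda-\kappa>1/B$. This replaces $S$ by $\alpha+(1-\alpha)S\ge\alpha$. Then $(\clubsuit)$ holds for finitely supported $\pi$ by the concavity of the logarithm, and for all $\pi$ by continuity.
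\end{proof}

\subsection{The value of $\Bpr$}
\begin{Lemma}\label{lem:proper}
Let $Z\ge0$ take finitely many values. Assume that $\rho=1/2$, or that $\rho=1$ and $p\le6$. Then
$$
W'=1+\rho s\left(Z^2-(\E Z)^2\right)+(s-1)\E Z^p
$$
is positive and $\E\log W'\ge0$.
\end{Lemma}
\begin{proof}
We may assume that $Z$ is not constant. Set
$$
A=1+(s-1)\E Z^p,\quad\xi=\frac Z{\E Z},\quad v={\rm Var}(\xi),\quad b=\frac{\rho s(\E Z)^2}A,\quad a=1-b.
$$
By Young's inequality $s\E Z^2\le A$, that is, $b(1+v)\le\rho$. Hence $a>0$ and $W'=A(a+b\xi^2)>0$.

Let $\psi(r)=\max_{x\ge1}(x-1)x^{-r}$. This function is decreasing, and $\psi(p/2)=(s-1)s^{-p/2}$. Moreover, $2\psi(p)\le\psi(p/2)$, because $2(x-1)\le x^2-1$. Now
$$
\log A\ge(A-1)A^{-p/2}=\psi(p/2)(b/\rho)^{p/2}\E\xi^p.
$$
Since $\E\xi=1$, it suffices to prove that
\begin{equation}\label{eq:deficit}
\E d(\xi)\le\psi(p/2)(b/\rho)^{p/2}\E\xi^p,\qquad d(x)=2b(x-1)-\log(a+bx^2).
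\end{equation}
Observe that $d(1)=0$ and that, for $x\ge0$,
$$
d'(x)=2b(x-1)\frac{bx-a}{a+bx^2}\le2b.
$$

Suppose that $\rho=1/2$, or that $b\le3/8$. Then $b\le a$ and $b\rho\le a^2$. The sign of $d'$ shows that $d\le0$ on $[0,a/b]$, and therefore
$$
d(x)\le2(bx-a)_+\le2\psi(p)(bx/a)^p\le\psi(p/2)(b/\rho)^{p/2}x^p.
$$
This proves \eqref{eq:deficit}.

In the remaining case $\rho=1$, $p\le6$ and $a<5/8$. Put
$$
k=\frac{a^{-1/2}-1}2=\frac{b}{2(\sqrt a+a)}.
$$
The quadratic $k(a+bx^2)-(bx-a)$ has discriminant zero, so $(bx-a)/(a+bx^2)\le k$ and $d(x)\le kb(x-1)^2$. Also, $\psi(p/2)\ge\psi(3)=4/27$, and $\E\xi^p\ge(1+v)^{p-1}$ by Jensen's inequality for the measure with density $\xi$. It is therefore enough to verify that
$$
kbv\le\tfrac4{27}b^{p/2}(1+v)^{p-1}.
$$
For fixed $b$ and $v$ the right-hand side is monotone in $p$, so only $p=2$ and $p=6$ need to be checked. Note that $v/(1+v)\le a$. The case $p=2$ follows from $ka=(\sqrt a-a)/2\le1/8$.

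For $p=6$ we have $v(1+v)^{-5}\le\min\{a,\psi(5)\}$ and $\psi(5)<1/12$, so it suffices that $k\min\{a,1/12\}\le4b^2/27$. If $a\le1/12$, the left-hand side is below $0.11$ and the right-hand side is above $0.12$. If $1/12\le a\le5/8$, the inequality reads $(1-a)(\sqrt a+a)\ge9/32$. This function of $a$ is concave and exceeds $1/3$ at both endpoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Apply Lemma \ref{lem:proper} to $Z=t|U-y|/2$, where $t^{p-2}=\rho/4$. Since $\E Z\ge t|\E U-y|/2$ and $\E Z^p\le t^p(|y|^p+\E|U|^p)/2$, the parameters
$$
\lambda=st^p,\qquad\kappa_1=\kappa_3=(s-1)t^p/2,\qquad\kappa_2=0
$$
give $W\ge W'$ and are admissible. They satisfy $\lambda-\kappa=(\rho/4)^s$. Thus $\Bpr\le8^s$, and $\Bpr\le4^s$ if $p\le6$.

Conversely, consider any admissible parameters. Let $y=t$, and let $U$ equal $t$ with a probability that tends to $0$, and $-t$ otherwise. The positivity of $W$ gives $4\lambda t^2\le1+\kappa t^p$. For $t^{p-2}=4$ this is $\lambda-\kappa\le4^{-s}$.

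Finally, suppose that along a sequence $p\to\infty$ there are admissible parameters with $\lambda-\kappa\ge c>1/8$. Fix $1/8<c'<c$ and set $t^2=c'/\lambda\le c'/c$, so that $\kappa t^p\le c't^{p-2}\to0$. For $0<\alpha<1$, take $y=t$ and $U=t(-1+\alpha\pm\alpha)$ with equal probabilities. In the limit, $\E\log W\ge0$ becomes
$$
(1+c'\alpha^2)^2-4c'^2\alpha^2(2-\alpha)^2\ge1.
$$
Letting $\alpha\to0$ gives $c'\le1/8$, a contradiction. Hence $\Bpr\to8$.
\end{proof}

\section{$(\diamondsuit)$, $(\heartsuit)$ --- Uniform estimates and the proof of Theorem \ref{thm:main}}\label{sec:uniform}
For a class $\mathcal U$ of functions of $(X,Y)$, let $\Rad(\mathcal U)=\E\sup_{u\in\mathcal U}N^{-1}\sum_i\sigma_iu(X_i,Y_i)$. We use three standard facts.

\begin{description}
\item{$\bullet$} \emph{Contraction} \cite{Mau}. If $V\subset(\R^k)^N$ and the real functions $\Psi_i$ are $L$-Lipschitz on the respective coordinate projections of $V$, then, with independent signs $\sigma_{ij}$,
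$$
\E\sup_{v\in V}\sum_i\sigma_i\Psi_i(v_i)\le\sqrt2L\,\E\sup_{v\in V}\sum_{i,j}\sigma_{ij}v_{ij}.
$$
\item{$\bullet$} \emph{Talagrand's concentration inequality}, in the form of \cite{Bou}. Let $0\in\mathcal U$, and assume that $|u|\le b$ and $\E u^2\le v$ for all $u\in\mathcal U$. Then $Z=\sup_{u}|P_Nu-\E u|$ satisfies $\E Z\le4\Rad(\mathcal U)$ by symmetrization, and
\begin{equation}\label{eq:tal}
\Pr(Z\ge\E Z+t)\le\exp\left(-\frac{Nt}{4b}\log\left(1+\frac{2bt}{v+4b\E Z}\right)\right).
\end{equation}
\item{$\bullet$} \emph{Sudakov minoration for Bernoulli processes} \cite{Tal}. If $v^1,\dots,v^n\in[-b,b]^N$ are $a$-separated in the Euclidean norm, then $\E\max_j\sum_i\sigma_iv_i^j\ge c\min\{a\sqrt{\log n},a^2/b\}$ for an absolute constant $c>0$.
\end{description}

Assume that \eqref{eq:complexity} holds, and let $r\ge\sqrt\tau$. Every $f\in F$ satisfies $\|f-\tilde f\|_{L_2}\le\sqrt\tau$. Hence, if $\tilde f\in H_r$, then $\|f-f^*\|_{L_2}\le3r$ and $(\sqrt\tau/3r)(f-f^*)\in F_{f^*,\sqrt\tau}$. By contraction,
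\begin{equation}\label{eq:rad}
\Rad(H_r)\le5\theta r\sqrt\tau.
\end{equation}

\subsection{$(\diamondsuit)$ --- Localization}
\begin{Lemma}\label{lem:diamond}
If $c_0$ is a sufficiently large absolute constant and $\theta T$ is sufficiently small, then $(\diamondsuit)$ holds with probability at least $1-4\exp(-N\tau)$.
\end{Lemma}
\begin{proof}
We may assume that $N\tau\ge1$. For $r=2^jr_0$, $j\ge0$, consider the two classes
$$
\{(h-h')^2:h,h'\in H_r\}\quad\text{and}\quad\{(h-\tilde Y)^2-(h'-\tilde Y)^2:h,h'\in H_r\}.
$$
Their members are bounded by $4T^2$ and have second moments at most $64T^2r^2$. By contraction and \eqref{eq:rad}, each class has $\E Z\le c_1T\theta r\sqrt\tau\le r^2/800$. By \eqref{eq:tal},
$$
\Pr(Z\ge r^2/400)\le\exp(-c_2Nr^2/T^2)\le\exp(-4^jN\tau),
$$
where $c_1,c_2$ are absolute constants and we take $c_0^2\ge1/c_2$. Sum over $j$ and over the two classes. For an arbitrary $r\ge r_0$, use the index $j$ for which $r\le2^jr_0<2r$.
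\end{proof}

\subsection{$(\heartsuit)$ --- A uniform exponential Markov inequality}
For a single $\Pi$, property $(\heartsuit)$ is Markov's inequality. The next lemma makes it uniform with an arbitrarily small loss. The logarithm in \eqref{eq:tal} is essential here.

\begin{Lemma}\label{lem:markov}
For $b\ge1$ and $0<\gamma<1$ there are $\theta_1,C>0$ for which the following holds. Let $\mathcal L$ be a class with $\Rad(\mathcal L)\le\theta_1\tau$, whose members satisfy $|\ell|\le b$ and $\E\ell^2\le b\tau$. Then for $0\le x\le1$, with probability at least $1-C\exp(-xN\tau)$,
$$
P_N\ell\le\log\E e^\ell+(x+\gamma)\tau\quad\text{for every }\ell\in\mathcal L.
$$
\end{Lemma}
\begin{proof}
We choose $\beta>0$ small in terms of $b$ and $\gamma$, and then $\theta_1\le\beta$ small in terms of $\beta$ and $b$. By increasing $C$, we may assume that $N\tau$ exceeds any constant that depends on these choices.

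Suppose that $\mathcal L$ contains $n=\lceil\exp(\beta N\tau/100b^2)\rceil$ functions that are $\sqrt{\beta\tau}$-separated in $L_2$. For each pair, Chernoff's inequality gives
$$
\Pr\left(P_N(\ell-\ell')^2\le\beta\tau/2\right)\le\exp(-\beta N\tau/32b^2).
$$
So with probability at least $1/2$, their restrictions to the sample are $\sqrt{\beta N\tau/2}$-separated in $\R^N$. Sudakov minoration yields $\Rad(\mathcal L)\ge c\beta\tau/b$ for an absolute constant $c$, which is impossible if $\theta_1$ is small. Consequently, $\mathcal L$ contains a $\sqrt{\beta\tau}$-net $\mathcal L'$ in $L_2$ of cardinality at most $\exp(\beta N\tau)$.

By Markov's inequality and the union bound, with probability at least $1-\exp(-xN\tau)$,
$$
P_N\ell'\le\log\E e^{\ell'}+(x+\beta)\tau\quad\text{for every }\ell'\in\mathcal L'.
$$
Next, apply \eqref{eq:tal} with $t=\gamma\tau/4$ to the differences of members of $\mathcal L$ whose $L_2$ norm is at most $\sqrt{\beta\tau}$. Here $\E Z\le8\beta\tau$, and the logarithm in \eqref{eq:tal} tends to infinity as $\beta\to0$, uniformly in $\tau$. Hence, for small $\beta$, one has $Z\le\gamma\tau/2$ with probability at least $1-\exp(-N\tau)$.

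Given $\ell\in\mathcal L$, let $\ell'\in\mathcal L'$ be a nearest point and put $q=e^{\ell'}/\E e^{\ell'}$. By Jensen's inequality, $\log\E e^\ell\ge\log\E e^{\ell'}+\E q(\ell-\ell')$. On the two events above it follows that
$$
P_N\ell-\log\E e^\ell\le(x+\beta+\gamma/2)\tau+\E(1-q)(\ell-\ell').
$$
Since $\|1-q\|_{L_2}\le e^{2b}\sqrt{b\tau}$, the last term is at most $e^{2b}\sqrt{b\beta}\,\tau$. The claim follows if $\beta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal L$ consist of the functions $\ell_\Pi$, for $\Pi$ finitely supported in $H_{2r_0}$. The constants $C_j$ below depend only on $p$ and $B$.

Add $\phi_{k+1}(u)=|u|^p$ to the functions that represent $g$. As $\inf S>0$, the value of $\ell_\Pi$ at $(x,y)$ is a bounded Lipschitz function of the vector
$$
\left(\int\phi_j(h(x))\,d\Pi(h)\right)_{j\le k+1},
$$
uniformly in $(x,y)$. As a function of $x$, the $j$-th coordinate belongs to the convex hull of $\{\phi_j\circ h:h\in H_{2r_0}\}$. Taking convex hulls does not change $\Rad$, so two applications of contraction and \eqref{eq:rad} give
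$$
\Rad(\mathcal L)\le C_1\Rad(H_{2r_0})\le C_2\theta\tau.
$$

Let $\ell_*$ correspond to the point mass at $h^*$. The same Lipschitz property gives $|\ell_\Pi-\ell_*|\le C_3\int|h-h^*|d\Pi(h)$. Regularity implies that $|g(\delta_u)-u|\le C_4|u|^p$ on $[-T,T]$, and therefore $|\ell_*|\le C_5(|h^*|^p+|\tilde Y|^p)$. Since $h^*$ and $\tilde Y$ are bounded by $T$ and have $p$-th moments at most $\tau$, we obtain $\E\ell_\Pi^2\le C_6\tau$.

If $\theta$ is small enough, Lemma \ref{lem:markov} with $x=1/B$ shows that $(\heartsuit)$ holds with probability at least $1-C_7\exp(-N\tau/B)$. Lemma \ref{lem:diamond} and Theorem \ref{thm:reduction} complete the proof.
\end{proof}

\section{The extremal problems --- and the proof of Theorem \ref{thm:lower}}
Both constructions consist of $K$ distributions, with risks $R_1,\dots,R_K$, such that no permitted function is accurate for all of them.

\subsection{Unrestricted procedures}
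Choose $t\le1/2$ with $B_p(t)>B$. If $p<\infty$, take a maximizer of $B_p(\cdot)$, which does not depend on $B$. Let $\tau\le\tau_0=t$ and put $a=\tau/(Bt)\le1$. For $L>0$ set $y_1=L(1-t)^{-\nu}$ and $y_2=-Lt^{-\nu}$.

On $\Omega=\{0,1,\dots,K\}$ define $f_k(0)=0$, $f_k(k)=y_2$, and $f_k=y_1$ elsewhere, and let $F=\{f_1,\dots,f_K\}$. With $I$ uniform on $\{1,\dots,K\}$, the $k$-th distribution is
$$
(X,Y)=\begin{cases}(0,0)&\text{with probability }1-a,\\(I,y_1)&\text{with probability }a(1-t),\\(k,y_2)&\text{with probability }at.\end{cases}
$$
By the equality case in \eqref{eq:holder} and by \eqref{eq:identity},
$$
V:=at(1-t)(y_1-y_2)^2=\big(\tau B_p(t)/B\big)^{1/s}\|Y\|_{L_p}^2.
$$
As $\tau^{1/s}M^2=\eps$, we may fix $L$, independently of $K$, so that $\|Y\|_{L_p}<M$ and $V>\eps$. Under each distribution, $|f_j(X)|\le|Y|$ outside an event of probability at most $1/K$, and always if $p=\infty$. Also, $R_k(f_k)\le(y_1-y_2)^2/K$. So for large $K$ all the triplets are bounded and $R_k(f_k)<V-\eps$.

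Under the average of the $K$ distributions, $X$ and $Y$ are independent given that $X\ne0$. Hence every function $f$ satisfies $K^{-1}\sum_kR_k(f)\ge V$, and $R_k(f)>R_k(f_k)+\eps$ for at least one $k$.

The label $y_2$ is absent from the sample with probability $(1-at)^N=(1-\tau/B)^N$. Given that event, the law of the sample does not depend on $k$. Thus, for some $k$, the conditional probability of failure is at least $1/K$. Passing to the convex hull preserves boundedness and cannot increase the minimal risk. This proves part (1). \qed

\subsection{Proper procedures}
Here $Y$ will be a known function of $X$, and all the uncertainty is in $\mu$.

A \emph{cell} consists of a random variable $U$ with finitely many values, a number $y$, and a positive function $z=z(U)$. Associate with it the vector in $\R^5$ whose coordinates are
\begin{gather*}
G=\E z\left[(\E U-y)^2-(U-y)^2\right],\qquad D=\E(z-1-\log z),\\
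m_1=|y|^p\,\E z,\qquad m_2=\E z|U|^p,\qquad m_3=\E z\cdot\E|U|^p.
\end{gather*}

\begin{Lemma}\label{lem:cone}
If $B<\Bpr$, the convex cone generated by these vectors contains a point with $G>1$, $D<1/B$ and $m_1,m_2,m_3<1$.
\end{Lemma}
\begin{proof}
If not, separate the cone from the open convex set defined by these inequalities. This gives nonnegative numbers $\lambda,\kappa_0,\dots,\kappa_3$, not all zero, for which $\lambda-\kappa\ge\kappa_0/B$ and
$$
\lambda G\le\kappa_0D+\kappa_1m_1+\kappa_2m_2+\kappa_3m_3\quad\text{for every cell}.
$$
In particular, $\lambda>0$. There is a cell with $G>0$: take a random sign $U$, $y=1$ and $z(1)>3z(-1)$. Shrinking its $(U,y)$ to zero and using $p>2$ shows that $\kappa_0>0$, so we may assume that $\kappa_0=1$.

With $W$ as in \eqref{eq:adm}, the last display becomes $\E(zW-1-\log z)\ge0$ for every positive $z$. Letting $z$ tend to infinity at one atom shows that $W>0$, and the choice $z=1/W$ gives $\E\log W\ge0$. Thus the parameters are admissible and $1/B\le\lambda-\kappa\le1/\Bpr$, a contradiction.
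\end{proof}

Write the point from Lemma \ref{lem:cone} as a combination of finitely many cells $(U_l,y_l,z_l)$ with weights $w_l>0$. The function
$$
G(\alpha)=\sum_lw_l\E z_l\left[(\alpha U_l+(1-\alpha)\E U_l-y_l)^2-(U_l-y_l)^2\right]
$$
is continuous and $G(0)>1$. Fix $K$ for which $G(\alpha)>1$ on $[0,1/K]$.

Let $\Omega$ consist of a point $0$ and of the tuples $(l,u_1,\dots,u_K)$ in which every $u_j$ is a value of $U_l$. At such a tuple put $f_j=u_j$ and $Y=y_l$, and at $0$ put $f_j=Y=0$. Let $F$ be the convex hull of $f_1,\dots,f_K$.

The measure $\mu_0$ selects $l$ with probability $\tau w_l$, and then selects $u_1,\dots,u_K$ as independent copies of $U_l$. For $1\le k\le K$, the measure $\mu_k$ has density $z_l(u_k)$ with respect to $\mu_0$ on the tuples. In each case the remaining mass, which is positive for small $\tau$, is placed at $0$. Under $\mu_k$,
$$
\E|Y|^p=\tau m_1,\qquad\E|f_k|^p=\tau m_2,\qquad\E|f_j|^p=\tau m_3\quad(j\ne k).
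$$
Since $M^p=\tau$, the triplet is bounded.

Let $f=\sum_j\alpha_jf_j\in F$. Conditioning on $(l,u_k)$ and applying Jensen's inequality gives
$$
R_k(f)-R_k(f_k)\ge\tau G(\alpha_k).
$$
Some $\alpha_k$ is at most $1/K$, and for that $k$ the right-hand side exceeds $\tau=\eps$. Hence, for any proper procedure, the events $E_k$ that it fails for $\mu_k$ cover $\Omega^N$. In particular, $\mu_0^N(E_k)\ge1/K$ for some $k$.

Finally, as $\tau\to0$,
$$
\int\log\frac{d\mu_0}{d\mu_k}\,d\mu_0=\tau D+O(\tau^2).
$$
Fix $D<D'<1/B$, and let $\tau$ be so small that this integral is less than $\tau D'$. By the law of large numbers, for all large $N$ one has $d\mu_k^N/d\mu_0^N\ge\exp(-N\tau D')$ outside a set of $\mu_0^N$-measure at most $1/(2K)$. Therefore, for all large $N$, independently of the procedure,
$$
\mu_k^N(E_k)\ge\frac1{2K}\exp(-N\tau D')\ge\exp(-N\tau/B).
$$
This proves part (2). \qed

\begin{Remark}
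For $p>6$ the optimal proper constant is characterized by \eqref{eq:adm}, but we do not have a closed form for it. Since $4^s\to4$ while $\Bpr\to8$, the identity $\Bpr=4^s$ fails for large $p$; we have not determined where that first happens. We have also made no attempt to quantify how $\theta$ and $C$ deteriorate as $B$ approaches its optimal value.
\end{Remark}

\end{document}
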